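# Score-based causal discovery by convex optimization: an exact relaxation under arbitrary error scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the mean absolute residual risk over causal directed acyclic graphs (DAGs). We show that this combinatorial problem is solved exactly by a convex program with no acyclicity constraint, namely a D-optimal design problem over candidate parent sets. The errors are conditionally Gaussian, and every variable in every observation has its own unknown scale. They therefore need not be independent across variables or identically distributed across observations. With iid integrable scales, the solution is eventually the true DAG whenever no two scales are proportional, and this condition cannot be removed. In high dimensions with bounded in-degree, the same conclusion holds once $n\gtrsim \log p/(\Delta^4\beta^2)$, where $\Delta$ measures how far the scales are from proportional and $\beta$ is the signal strength. A matching lower bound holds for every estimator. Neither faithfulness nor a bound on the condition number of the covariance matrix is required. A multiplicative iteration finds the DAG in polynomial time for bounded in-degree, and its global optimality can be verified from the data.

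## 1 Introduction

A score-based method for causal discovery needs a score that is minimized by the true graph and an algorithm that finds the minimizer. For linear structural equation models (SEMs) with independent non-Gaussian errors, the graph is identifiable [27] and suitable scores are known. Chaudhuri, Bhattacharya and Ni [1], building on [2], introduced the mean absolute residual risk. They proved that, when the errors are independent scale mixtures of Gaussians, it asymptotically prefers the true coefficient matrix to any fixed competitor. Their method, MARCEDES, applies gradient steps to a nonconvex penalized version of this risk. They leave selection and estimation consistency open, and the iteration has no guarantee of reaching a global minimizer.

The computational difficulty is a general one, since score minimization over DAGs is NP-hard even with bounded in-degree [3]. Linear programming relaxations [11] and integer programs [14] give certificates of optimality, but may need exponential branching. Smooth acyclicity functions [31, 17] lead to nonconvex problems, with global guarantees in special settings such as two variables [5] or nonnegative edge weights [24]. The recent Wasserstein score for non-Gaussian models [15] is optimized by exhaustive dynamic programming or greedily. High-dimensional guarantees for non-Gaussian models come from sequential ordering procedures [30, 19], which assume independent errors and do not minimize a global score.

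Independence fails when a hidden factor changes several noise levels together. Such changes help identification if the regimes are known or have temporal structure [22, 25, 26, 10]. Dependent components have also been treated through estimating functions [12], moment restrictions [16] and mean independence [9]. To our knowledge, none of this work gives a convex relaxation of a non-Gaussian DAG score that is exact in finite samples.

**Our contributions.**

- We extend the penalized risk to a convex function of weights on parent sets. The log-determinant in the risk, which vanishes on every DAG, takes over the role of the acyclicity constraint.
- With iid scales having finite means and arbitrary dependence across variables, we characterize when the relaxation recovers every DAG (Theorem 1).
- With an arbitrary unknown $n\times p$ array of scales satisfying explicit conditions, we prove exactness in finite samples, allowing $p\gg n$ (Theorem 2). This gives selection and estimation consistency for a global minimizer that can be computed.
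- We show that the required sample size is minimax optimal for every fixed in-degree (Theorem 3).

## 2 Problem formulation

### 2.1 Structural equation model

We observe $X^{(1)},\dots,X^{(n)}\in\mathbb R^p$ generated by
$$
X^{(i)}=\mathcal BX^{(i)}+\epsilon^{(i)},\qquad \epsilon^{(i)}_j=\sigma_{ij}Z_{ij},\qquad Z_{ij}\overset{\rm iid}{\sim}\mathrm N(0,1). \tag{1}
$$
The graph $\gamma^*$ has an edge $j\to k$ when $\mathcal B_{kj}\ne0$. It is a DAG with in-degree at most $d$, where $1\le d<\min(n,p)$. We write $\mathrm{pa}(k)$ for the parents of $k$ and put $F_k=\{k\}\cup\mathrm{pa}(k)$.

The scales $\sigma_{ij}>0$ are unknown. They may be fixed, or random and independent of $Z$. Independent entries with one law per column give the scale mixtures of [1]. Model (1) also covers hidden common volatility, serially dependent volatility, and data pooled from unlabelled environments with different noise variances.

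### 2.2 Score-based causal DAG learning

For $B$ with zero diagonal and rows $B_j^T$, the risk of [1] is
$$
L_n(B)=-\log|\det(I-B)|+\sum_{j\in[p]}\log\Big(\frac1n\sum_{i\in[n]}|X^{(i)}_j-B_j^TX^{(i)}|\Big).
$$
We penalize the number of edges, in place of the $\ell_1$ penalties of [1], and consider, for $\lambda>0$,
$$
\min_B\;L_n(B)+\lambda\|B\|_0\quad\text{over weighted DAGs with in-degree at most }d. \tag{2}
$$
Local search can fail on this problem even with infinite data.

**Proposition 1.** *Let the errors be iid non-Gaussian scale mixtures of Gaussians with finite mean, and let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, $X_3=(b-1)X_1+X_2+\epsilon_3$. For large $b$ and small $\lambda$, the DAG with all three edges reversed is a strict local minimizer of the population score under single-edge additions, deletions and reversals.*

Appendix A.2 contains the proof.

## 3 Proposed method

**Convex relaxation.** A *family* is a pair $a=(j,S)$ with $j\notin S$ and $|S|\le d$. The set $\mathcal A$ of families has at most $p^{d+1}$ elements. Let $w_a$ minimize $n^{-1}\sum_i|w^TX^{(i)}|$ over vectors supported on $\{j\}\cup S$ with $w_j=1$, and let $\rho_a$ be the minimum. This is a least absolute deviation (LAD) regression. Ties are broken by the residual sum of squares, and $\rho_a>0$ almost surely. Put
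$$
z_a=\frac{w_a}{\rho_ae^{\lambda|S|}},\qquad \Omega(\mu)=\sum_{a\in\mathcal A}\mu_az_az_a^T .
$$
We propose to solve
$$
\min_\mu\;\Phi(\mu):=-\tfrac12\log\det\Omega(\mu)\quad\text{subject to}\quad\mu\ge0,\;\;\sum_a\mu_a=p. \tag{3}
$$
This is the D-optimal design problem [13], and it is the standard relaxation of determinant maximization [18]. For general vectors $z_a$ its solution is fractional.

Identify a directed graph $\gamma$ with its $p$ families. Let $1_\gamma$ be their indicator, $|\gamma|$ the number of edges, and $\hat B_\gamma$ the matrix of fitted LAD coefficients. Define
$$
\ell_a(\mu)=z_a^T\Omega(\mu)^{-1}z_a .
$$
We call a DAG $\gamma$ *certified* if $\ell_a(1_\gamma)<1$ for every $a\notin\gamma$. This can be checked from the data, and it is a strict form of the Kiefer–Wolfowitz condition [13].

**Proposition 2.** *The function $\Phi$ is convex, and $\Phi(1_\gamma)=L_n(\hat B_\gamma)+\lambda|\gamma|$ for every directed graph $\gamma$ with in-degree at most $d$. If a DAG $\gamma$ is certified, then $1_\gamma$ is the unique solution of (3), the matrix $\hat B_\gamma$ solves (2), and every solution of (2) has graph $\gamma$.*

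Appendix A.3 contains the proof.

**Theorem 1 (exact relaxation).** *Let $p$ be fixed, and let the rows of $(\sigma_{ij})$ be iid copies of a vector $(\sigma_1,\dots,\sigma_p)$ with finite means.*

*(a) Suppose that no ratio $\sigma_j/\sigma_k$, $j\ne k$, is almost surely constant. Then for every $\mathcal B$ there is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$, almost surely $\gamma^*$ is certified for all large $n$.*

*(b) Suppose that $\sigma_j/\sigma_k$ is almost surely constant. Then the DAG with the single edge $j\to k$ is not identifiable in model (1).*

Appendix A.4 contains the proof. The reason for exactness is geometric. In coordinates given by the normalized errors, the norm $w\mapsto\mathsf E|w^TX|$ dominates the Euclidean norm, with equality only on the axes. The Euclidean ball is then the smallest ellipsoid containing the unit ball of this norm, and its contact points are the structural equations.

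**Finite samples and high dimensions.** We now treat the scales as fixed. Random scales are covered by conditioning. Let
$$
\bar\sigma_j=\frac1n\sum_i\sigma_{ij},\qquad s_{ij}=\frac{\sigma_{ij}}{\bar\sigma_j},\qquad \tau_j=\sqrt{2/\pi}\,\bar\sigma_j,\qquad \xi_i=\big(\epsilon^{(i)}_j/\tau_j\big)_{j\in[p]} .
$$
Then $X_j^{(i)}=x_j^T\xi_i$, where $x_j^T$ is row $j$ of $(I-\mathcal B)^{-1}\mathrm{diag}(\tau)$. Write $V_T=\mathrm{span}\{x_j:j\in T\}$. The vectors $e_k$ are the coordinate vectors, and $\|\cdot\|$ and $\mathrm{dist}$ are Euclidean.

Fix $\delta\in(0,1/2]$ and put $D=d+\log(p/\delta)$. We assume the following for some $K\ge1$, $s_0\in(0,1]$, $\Delta>0$ and $0<\beta\le d^{-1/2}$.

- **(A1)** For each $j$, we have $n^{-1}\sum_is_{ij}^2\le K^2$ and $\max_is_{ij}^2\le K^2n/D$. At most $n/(2K)^4$ of the $s_{ij}$ are below $s_0$.
- **(A2)** For $j\ne k$, we have $n^{-1}\sum_i|s_{ij}-s_{ik}|\ge\Delta$.
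- **(A3)** For each $k$ and $|T|\le d+1$, we have $\mathrm{dist}(e_k,V_T)^2\ge\beta^2|F_k\setminus T|$.
- **(A4)** For each edge $j\to k$, we have $|\mathcal B_{kj}|\,\mathrm{dist}(x_j,V_{\mathrm{pa}(k)\setminus\{j\}})\le K\tau_k$.

Condition (A4) bounds the standardized edge weights. Condition (A3) says that an error cannot be nearly reconstructed from a small set of variables that omits part of its family. Every $\mathcal B$ satisfies it for some $\beta>0$, so it is not a faithfulness assumption.

For a familiar sufficient condition, suppose that the principal submatrices of order at most $2d+2$ of the pooled correlation matrix have eigenvalues at least $\varrho$. Suppose also that $|\mathcal B_{kj}|\,\mathrm{sd}(X_j)\ge b\,\mathrm{sd}(\epsilon_k)$ on every edge, with $b\le1$. The pooled variance of $u^T\xi_i$ lies between $\frac\pi2\|u\|^2$ and $\frac\pi2K^2\|u\|^2$, so (A3) holds whenever $\beta^2\le\varrho b^2/K^2$.

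**Theorem 2 (finite-sample exactness).** *There are $C_1,c_1>0$, depending only on $K$ and $s_0$, with the following property. Suppose that (A1)–(A4) hold and*
$$
\frac{C_1\,dD}{\Delta^2n}\le\lambda\le c_1\Delta^2\beta^2. \tag{4}
$$
*Then, with probability at least $1-\delta$,*
$$
\ell_a(1_{\gamma^*})\le e^{-\lambda}\qquad\text{for every }a\notin\gamma^*. \tag{5}
$$
*In particular, $1_{\gamma^*}$ is the unique solution of (3), and $\hat B=\hat B_{\gamma^*}$ is a global solution of (2). On the same event, for every $k$,*
$$
\Big\|\sum_j(\hat B_{kj}-\mathcal B_{kj})x_j\Big\|\le C_1\tau_k\sqrt{D/n}.
$$

Appendix A.5 contains the proof. The range (4) is nonempty when
$$
n\;\ge\;\frac{C_1}{c_1}\cdot\frac{d\,(d+\log(p/\delta))}{\Delta^4\beta^2}.
$$
The main difficulty is that the certificate involves $(I-\hat B)^{-1}$, in which estimation errors accumulate along all directed paths. The errors of the rows form a conditionally symmetric martingale difference sequence in the causal order. This controls the accumulation with no assumption on the depth, the out-degrees or the global condition number.

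**Theorem 3 (lower bound).** *There are absolute constants $c_2,p_0>0$ with the following property. Let $p\ge p_0$, $\Delta\le c_2$, $\beta\le\min(c_2,d^{-1/2})$, and*
$$
96D\le n\le\frac{c_2\log p}{\Delta^4\beta^2}.
$$
*Every estimator of $\gamma^*$ fails with probability at least $1/2$ in some model (1) satisfying (A1)–(A4) with $K=2$ and $s_0=1/2$.*

Appendix A.6 contains the proof.

## 4 Optimization

Problem (3) can be solved by the multiplicative algorithm of [28], with the averaging step of [4]:
$$
\mu^{(0)}_a=\frac p{|\mathcal A|},\qquad \mu_a^{(t+1)}=\mu_a^{(t)}\,\ell_a(\mu^{(t)}),\qquad \bar\mu=\frac1{t_*}\sum_{t<t_*}\mu^{(t)} .
$$
It needs no step size, initial graph or cycle removal.

**Proposition 3.** *If (5) holds with $\lambda\le1$, and $t_*\ge50\,p\log|\mathcal A|/\lambda$, then $\{a:\bar\mu_a>1/2\}=\gamma^*$.*

Appendix A.7 contains the proof. Under (4), $O(np)$ iterations suffice. Each costs $O(p^3+d^2|\mathcal A|)$ arithmetic operations, after one linear program per family. The quantity $\ell_a(1_{\gamma^*})$ does not depend on which other families are present. Hence the guarantees also hold after any data-dependent screening of $\mathcal A$ that keeps the true families.

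## 5 Discussion

The mean absolute residual risk can be minimized globally over sparse DAGs in time polynomial in the size of the score table. For fixed in-degree, this happens at the sample size at which recovery first becomes possible, up to a constant factor. Independence of the errors plays no role: it is enough that the scales are not proportional.

Several limits remain. The upper and lower bounds differ by a factor of order $d$ when $d\lesssim\log p$, and by more for larger $d$. The table grows like $p^{d+1}$. The scales may not depend on the innovations $Z$, and conditional Gaussianity excludes laws such as the uniform. We have not studied the method numerically.

## References

[1] A. Chaudhuri, A. Bhattacharya, Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643, 2026.

[2] A. Chaudhuri, A. Bhattacharya, B. Sarkar, Y. Ni. Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993.

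[3] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, 1996.

[4] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[5] C. Deng, K. Bello, B. Aragam, P. Ravikumar. Global optimality in bivariate gradient-based DAG learning. *NeurIPS*, 2023.

[6] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[7] P. J. Huber. Projection pursuit. *Ann. Statist.*, 1985.

[8] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[9] G. Mesters, A. Ribot, A. Seigal, P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.

[10] A. Hyvärinen, J. Hurri. Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, 2004.

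[11] T. Jaakkola, D. Sontag, A. Globerson, M. Meila. Learning Bayesian network structure using LP relaxations. *AISTATS*, 2010.

[12] M. Kawanabe, K.-R. Müller. Estimating functions for blind separation when sources have variance dependencies. *JMLR*, 2005.

[13] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[14] S. Küçükyavuz, A. Shojaie, H. Manzour, L. Wei, H.-H. Wu. Consistent second-order conic integer programming for learning Bayesian networks. arXiv:2005.14346.

[15] F. Laplante, C. Ambroise, P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

[16] G. Mesters, P. Zwiernik. Non-independent components analysis. arXiv:2206.13668.

[17] I. Ng, A. Ghassami, K. Zhang. On the role of sparsity and DAG constraints for learning linear DAGs. *NeurIPS*, 2020.

[18] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

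[19] S. Oh, S. Han, G. Park. Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, 2025.

[20] J. Palmer, D. Wipf, K. Kreutz-Delgado, B. Rao. Variational EM algorithms for non-Gaussian latent variable models. *NIPS*, 2005.

[21] D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.*, 2000.

[22] D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[24] S. Rey, M. Navarro, S. Segarra, G. Mateos. Exploiting non-negativity in DAG structure learning. arXiv:2605.19947, 2026.

[25] R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 2003.

[26] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NIPS*, 2015.

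[27] S. Shimizu, P. O. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[28] S. D. Silvey, D. M. Titterington, B. Torsney. An algorithm for optimal designs on a finite design space. *Comm. Statist. Theory Methods*, 1978.

[29] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[30] Y. S. Wang, M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 2020.

[31] X. Zheng, B. Aragam, P. Ravikumar, E. P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

## Appendix A. Theoretical results

### A.1 Preliminaries

Label the nodes in a causal order. Then $V_{\mathrm{pa}(l)}\subseteq\mathrm{span}(e_1,\dots,e_{l-1})$ and $\tau_le_l=x_l-\sum_j\mathcal B_{lj}x_j$. Since the $x_j$ form a basis, $e_l\in V_T$ if and only if $T\supseteq F_l$. With $s_i=(s_{ij})_j$ and $\circ$ the entrywise product, define
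$$
\hat N(u)=\frac1n\sum_i|u^T\xi_i|,\qquad N(u)=\mathsf E\hat N(u)=\frac1n\sum_i\|u\circ s_i\| .
$$

The first lemma is a quantitative form of superadditivity, a property long used for source separation [7, 21]. The underlying concavity in squared coordinates is familiar for scale mixtures [20]. For fixed scales, we apply the lemma with $s$ uniform on $s_1,\dots,s_n$.

**Lemma 1.** *Let $s$ be a random vector with positive entries of mean one. Put $N(u)=\mathsf E\|u\circ s\|$ and $\Delta_{jk}=\mathsf E|s_j-s_k|$. For every unit vector $u$,*
$$
N(u)^2\ge1+\tfrac12\sum_{j<k}u_j^2u_k^2\Delta_{jk}^2 .
$$

*Proof.* Let $A=\|u\circ s\|$ and $A'=\sum_ku_k^2s_k$. Then $\mathsf EA'=1$ and $A^2-A'^2=\sum_{j<k}u_j^2u_k^2(s_j-s_k)^2$. Hence $A-A'\ge(A^2-A'^2)/(2A)$. By the Cauchy–Schwarz inequality, $\mathsf E[(s_j-s_k)^2/A]\ge\Delta_{jk}^2/N(u)$. It follows that
$$
N(u)(N(u)-1)\ge\tfrac12\sum_{j<k}u_j^2u_k^2\Delta_{jk}^2 .
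$$
In particular $N(u)\ge1$, so the left side is at most $N(u)^2-1$. ∎

The fitted residual of the true family of $l$ is $\tau_l(e_l+v_l)^T\xi_i$, where $v_l$ minimizes $\hat N(e_l+v)$ over $V_{\mathrm{pa}(l)}$. Put $\nu_l=\hat N(e_l+v_l)$. The vectors $e_l+v_l$ form a triangular basis, so there is a unique linear map $R$ with $R(e_l+v_l)=e_l$ for all $l$.

**Lemma 2.** *Let $a=(j,S)$ and $T=\{j\}\cup S$. Let $u\in V_T$ be a nonzero multiple of $\sum_l(w_a)_lx_l$. Then $\hat N(u+v)\ge\hat N(u)$ for all $v\in V_S$, and*
$$
\ell_a(1_{\gamma^*})=\frac{\sum_l(Ru)_l^2\,\nu_l^2\,e^{2\lambda|F_l|}}{\hat N(u)^2\,e^{2\lambda|T|}} .
$$

*Proof.* The first claim restates the optimality of $w_a$. For the second, $\ell_a(1_{\gamma^*})$ is the sum of the squared coefficients of $z_a$ in the basis $\{z_{a'}:a'\in\gamma^*\}$. The bijection $w\mapsto\sum_lw_lx_l$ sends $z_a$ to $\pm u/(\hat N(u)e^{\lambda|S|})$. It sends the basis to the vectors $(e_l+v_l)/(\nu_le^{\lambda|\mathrm{pa}(l)|})$. Finally, $u=\sum_l(Ru)_l(e_l+v_l)$. ∎

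### A.2 Proof of Proposition 1

Normalize $\mathsf E|\epsilon_j|=1$. The norm $N(u)=\mathsf E|u^T\epsilon|$ is permutation invariant, is nondecreasing in each $|u_k|$, and dominates $\|u\|$. By Lemma 1, $c:=N(e_1+e_2)>\sqrt2$. We have $x_1=e_1$, $x_2=e_1+e_2$ and $x_3=be_1+e_2+e_3$. The population LAD value $\rho(j|S)$ is the $N$-distance from $x_j$ to $V_S$.

As $b\to\infty$,
$$
\rho(3|\emptyset)\sim b,\qquad\rho(2|3)\to1,\qquad\rho(1|2,3)\sim1/b .
$$
Euclidean distances give the lower bounds. The residuals $x_3$, $x_2-x_3/b$ and $-e_3/(b-1)$ give the upper bounds.

Symmetry, convexity and monotonicity give
$$
\rho(2|\emptyset)=c,\qquad\rho(1|2)=\rho(2|1,3)=c/2,\qquad\rho(3|2)\sim bc/2 .
$$
Also $\rho(1|3)\sim c/b$. Indeed, the coefficient $t=1/b$ gives the value $c/b$. The optimal $t$ therefore satisfies $|1-tb|\le c/b$, and its value is at least $tc$.

Consider the product of the three LAD values of the reversed DAG. Deleting $3\to2$, $2\to1$ or $3\to1$ multiplies it asymptotically by $c$, $c$ or $bc/2$, respectively. Reversing $3\to2$ or $2\to1$ multiplies it asymptotically by $c^2/2$. All these factors exceed one. Reversing $3\to1$ creates a cycle, and no edge can be added. ∎

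### A.3 Proof of Proposition 2

Convexity follows from the concavity of $\log\det$. The matrix with rows $w_a^T$, $a\in\gamma$, is $I-\hat B_\gamma$, which gives the formula for $\Phi(1_\gamma)$.

Let $\gamma$ be a DAG, and let $y_a$ be the coefficient vector of $z_a$ in the basis $\{z_{a'}:a'\in\gamma\}$. Then $\|y_a\|^2=\ell_a(1_\gamma)$, which equals one for $a\in\gamma$. For feasible $\mu$, put $H=\sum_a\mu_ay_ay_a^T$, and let $\phi(x)=x-1-\log x\ge0$. Hadamard's inequality gives
$$
2\{\Phi(\mu)-\Phi(1_\gamma)\}=-\log\det H\ge\sum_k\phi(H_{kk})+\sum_{a\notin\gamma}\mu_a\{1-\ell_a(1_\gamma)\}, \tag{6}
$$
since the last sum equals $p-\mathrm{tr}\,H$. If $\gamma$ is certified, the right side is nonnegative and vanishes only at $\mu=1_\gamma$.

A feasible $B$ in (2) with graph $\gamma'$ has $\det(I-B)=1$, so its objective is at least $\Phi(1_{\gamma'})$. The objective at $\hat B_\gamma$ is at most $\Phi(1_\gamma)$. The remaining claims follow. ∎

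### A.4 Proof of Theorem 1

(a) Use the notation of A.1 with $\mathsf E\sigma_j$ in place of $\bar\sigma_j$, and with $N(u)=\mathsf E|u^T\xi_1|$. By Lemma 1, $N(u)\ge\|u\|$, with equality only on the axes. By the strong law and a finite net, $\hat N\to N$ uniformly on the unit sphere, almost surely.

Since $\xi_1$ has full support, the triangle inequality for $N$ is strict on linearly independent vectors. Hence $N$ has a unique minimizer on each affine space $x_j+V_S$, and the fitted residual vector converges to it. In particular $v_l\to0$, $\nu_l\to1$ and $R\to I$.

Fix $a=(j,S)\notin\gamma^*$, put $T=\{j\}\cup S$, and let $u$ be the normalized population minimizer. By Lemma 2,
$$
\ell_a(1_{\gamma^*})\longrightarrow N(u)^{-2}\sum_lu_l^2e^{2\lambda(|F_l|-|T|)} .
$$
If $u$ is not on an axis, then $N(u)>1$, and the limit is below one for small $\lambda$.

If $u=\pm e_k$, then $T\supseteq F_k$. The derivative of $N$ at $e_k$ in a direction $v$ is $\mathsf E[\mathrm{sign}(\xi_{1k})v^T\xi_1]=e_k^Tv$, and it must vanish on $V_S$. Since $e_k^Tx_k=\tau_k>0$, we have $k\notin S$. Thus $j=k$ and $S\supsetneq\mathrm{pa}(k)$, and the limit is at most $e^{-2\lambda}$. As $\mathcal A$ is finite, (a) follows.

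(b) Given the scales, $(X_j,X_k)$ is Gaussian with covariance $\sigma_j^2\Sigma_0$, where $\Sigma_0$ is fixed and not diagonal. Regressing $X_j$ on $X_k$ gives a fixed nonzero coefficient and a conditionally independent Gaussian residual. This is a representation (1) with the edge reversed. ∎

### A.5 Proof of Theorem 2

Constants $C$ and $C_0$ depend only on $K$ and $s_0$, and not on $C_1$ or $c_1$. Put $\kappa=\Delta^2/4\le1$. For $k\in[p]$ and $|T|\le d+1$, define
$$
m=m(k,T)=\max(1,|T\triangle F_k|)\le4d,\qquad\varepsilon_m=C_0\sqrt{mdD/n}.
$$
By (4) and $\beta^2\le1/d$, the ratios
$$
\frac{\varepsilon_m^2}{\kappa\lambda m},\qquad\frac{\varepsilon_m}{\kappa},\qquad\frac{\lambda}{\kappa\beta^2},\qquad\frac{\lambda d}{\kappa} \tag{7}
$$
can all be made smaller than any prescribed constant, by taking $C_1$ large and $c_1$ small after $C_0$ is fixed.

At most $2p^{m+1}$ pairs $(k,T)$ have a given value of $m$. Suppose a statement fails with probability at most $4e^{-10mD}$ for each pair. Then it holds for all pairs outside an event of probability at most $\delta/10$. We use this union bound five times, with $m=1$ for statements indexed by a single node.

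**Lemma 3.** *Let $G$ be a continuous process on a Euclidean space of dimension $q\ge1$, with $\|G(v)-G(v')\|_{\psi_2}\le A\|v-v'\|$. Fix $r,\theta>0$ and $t\ge0$. Each of the following holds with probability at least $1-4e^{-t}$:*

*(i) $\sup_{\|v\|\le r}|G(v)-G(0)|\le CAr\sqrt{q+t}$;*

*(ii) $|G(v)-G(0)|\le\theta\|v\|^2+CA^2(q+t)/\theta$ for all $v$.*

*Proof.* Statement (i), with failure probability $2e^{-t}$, is the tail form of Dudley's inequality [6], [29, Theorem 8.1.6] for a Euclidean ball.

For (ii), let $\eta=A\sqrt{q+t}$. Apply (i) with radius $r_h=2^h\eta/\theta$ and level $t+h$, for $h=0,1,\dots$. The failure probabilities sum to at most $4e^{-t}$. The bound on ball $h$ is $C2^h\sqrt{1+h}\,\eta^2/\theta$, which is at most $(4^{h-1}+C')\eta^2/\theta$. If $r_{h-1}<\|v\|\le r_h$, then $4^{h-1}\eta^2/\theta\le\theta\|v\|^2$. The ball with $h=0$ covers the remaining $v$. ∎

Let $G=\hat N-N$. The increment $G(u)-G(u')$ is an average of independent centered variables with $\psi_2$ norms at most $C\|(u-u')\circ s_i\|$. By (A1), its own $\psi_2$ norm is at most $C\|u-u'\|/\sqrt n$. Lemma 3 and two union bounds give, for all $(k,T)$,
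$$
|G(u)|\le\varepsilon_1\|u\|\qquad(u\in V_{F_k}), \tag{8}
$$
$$
|G(u)-G(e_k)|\le\frac\kappa{12}\|u-e_k\|^2+\frac{\varepsilon_m^2}\kappa\qquad(u\in V_{T\cup F_k}). \tag{9}
$$

Let $\mathcal F_l$ be generated by the first $l$ columns of $Z$. Let $\mathcal D_l\in\mathcal F_{l-1}$ be the event that
$$
\hat N(v)\ge\tfrac12\|v\|\quad\text{and}\quad\frac1n\sum_i(v^T\xi_i)^2\le C\|v\|^2\qquad\text{for all }v\in V_{\mathrm{pa}(l)} .
$$
The first requirement follows from (8) and Lemma 1. For the second, fix a unit vector $v$. The square root of the sum is a Lipschitz function of standard Gaussians. By (A1), its mean is at most $2K$ and its Lipschitz constant is at most $2K/\sqrt D$. Gaussian concentration and a $1/2$-net of size at most $5^d$ give failure probability at most $e^{-10D}$, for suitable $C$. A third union bound gives all the events $\mathcal D_l$.

**Lemma 4.** *The vector $v_l$ is $\mathcal F_l$-measurable, and its law given $\mathcal F_{l-1}$ is symmetric. On $\mathcal D_l$, for all $t\ge0$,*
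$$
\mathsf P\big(C\sqrt{(d+t)/n}<\|v_l\|\le4\mid\mathcal F_{l-1}\big)\le4e^{-t},\qquad\mathsf P\big(\|v_l\|>\varepsilon_1\mid\mathcal F_{l-1}\big)\le4e^{-10D}.
$$

*Proof.* For $v\in V_{\mathrm{pa}(l)}$, the variables $v^T\xi_i$ are $\mathcal F_{l-1}$-measurable. Negating column $l$ of $Z$ exchanges the absolute residuals at $v$ and at $-v$. It therefore negates $v_l$, also under our tie-breaking rule.

Let $\psi_i(x)=\mathsf E|\xi_{il}+x|-\mathsf E|\xi_{il}|$, and let $f_i$ be the Gaussian density of $\xi_{il}$. Then
$$
\psi_i(x)=2x^2\int_0^1(1-y)f_i(yx)\,dy,
$$
so $\psi_i(\alpha x)\ge\alpha^2\psi_i(x)$ for $\alpha\in[0,1]$. The conditional mean of $\hat N(e_l+v)-\hat N(e_l)$ is $\Psi(v)=n^{-1}\sum_i\psi_i(v^T\xi_i)$. Jensen's inequality gives $\Psi(v)\ge\hat N(v)-1$, and on $\mathcal D_l$ this is at least one when $\|v\|=4$. Hence $\Psi(v)\ge\|v\|^2/16$ for $\|v\|\le4$.

On $\mathcal D_l$, Hoeffding's inequality shows that the conditionally centered process satisfies Lemma 3 with $A=C/\sqrt n$. Take $\theta=1/32$. With conditional probability at least $1-4e^{-t}$,
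$$
\hat N(e_l+v)-\hat N(e_l)\ge\|v\|^2/32-C(d+t)/n\qquad(\|v\|\le4).
$$
The left side is nonpositive at $v_l$, which proves the first bound. For $t=10D$, the right side is positive on the sphere of radius $\varepsilon_1$. Convexity then proves the second bound. ∎

A fourth union bound gives
$$
\|v_l\|\le\varepsilon_1\qquad\text{for all }l. \tag{10}
$$
On the same event, the last display of the proof gives $\|v_l\|\le C\sqrt{D/n}$. This is the estimation bound in the theorem.

**Lemma 5.** *Outside a further event of probability at most $\delta/10$, for all $(k,T)$,*
$$
\|Rg-g\|\le\varepsilon_m\|g\|\qquad(g\in V_{T\cup F_k}). \tag{11}
$$

*Proof.* We have $Re_l=e_l-Rv_l$. By induction, $Re_l$ is $\mathcal F_l$-measurable, so the restriction $R_l$ of $R$ to $V_{\mathrm{pa}(l)}$ is $\mathcal F_{l-1}$-measurable. Moreover, $Rg-g=-\sum_lg_lRv_l$. Define
$$
\zeta_l=Rv_l\cdot\mathbf 1\{\mathcal D_l,\ \|R_l\|_{\rm op}\le2,\ \|v_l\|\le4\},\qquad Qg=\sum_lg_l\zeta_l .
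$$
By Lemma 4, $\zeta_l$ is conditionally symmetric, and its norm is conditionally sub-Gaussian with parameter $C\sqrt{d/n}$. Thus, for every real $\alpha$,
$$
\mathsf E[\cosh(\alpha\|\zeta_l\|)\mid\mathcal F_{l-1}]\le\exp(C\alpha^2d/n).
$$

We use the hyperbolic cosine method of [23]. Since $x\mapsto\cosh\sqrt x$ is convex and $|x^Ty|\le\|x\|\|y\|$,
$$
\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\| .
$$
Conditioning successively, we obtain $\mathsf E\cosh(\alpha\|Qg\|)\le\exp(C\alpha^2d/n)$ for each fixed unit vector $g$. Therefore $\mathsf P(\|Qg\|>C\sqrt{dt/n})\le2e^{-t}$.

The space $V_{T\cup F_k}$ is deterministic and has dimension at most $2d+2$. Take a $1/2$-net of its unit sphere and $t=10mD+(2d+2)\log5$. The fifth union bound shows that $Q$ has operator norm at most $\varepsilon_m$ on each of these spaces.

It remains to remove the truncation. Suppose that $\zeta_h=Rv_h$ for all $h<l$. Then $R=I-Q$ on $V_{\mathrm{pa}(l)}$, so $\|R_l\|_{\rm op}\le1+\varepsilon_1\le2$. Together with $\mathcal D_l$ and (10), this gives $\zeta_l=Rv_l$. By induction $R=I-Q$, and (11) follows. ∎

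From now on we assume (8)–(11), which hold together with probability at least $1-\delta$. The next lemma treats a family with the correct variables and the wrong response.

**Lemma 6.** *Let $j\in\mathrm{pa}(k)$ and $a=(j,F_k\setminus\{j\})$. Let $u$ be a unit vector as in Lemma 2. Then $\|u-e_k\|\ge s_0/(16K^5)$.*

*Proof.* By (A4), the space $V_{F_k\setminus\{j\}}$ contains a vector $e_k+q$ with $q_k=0$ and $\|q\|\le K$. By (A1), $n^{-1}\sum_i\|q\circ s_i\|^2\le K^4$. Put $\alpha=s_0/(4K^4)$.

For indices with $s_{ik}<s_0$, use $\sqrt{x^2+y^2}\le x+y$ and the Cauchy–Schwarz inequality. For the others, use $\sqrt{x^2+y^2}\le x+y^2/(2x)$. This gives
$$
N\big((1-\alpha)e_k-\alpha q\big)\le1-\alpha+\frac{\alpha K^2}{(2K)^2}+\frac{\alpha^2K^4}{s_0}=1-\frac\alpha2 .
$$
Suppose that $\|u-e_k\|<\alpha/(4K)$, and let $u'=u-\alpha(e_k+q)$. Since $N\le K\|\cdot\|$, we have $N(u')\le1-\alpha/4$. Also $\|u'\|\le2$ and $N(u)\ge1$. By (8) and (7),
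$$
\hat N(u')-\hat N(u)\le-\alpha/4+3\varepsilon_1<0 .
$$
This contradicts Lemma 2. ∎

*Proof of Theorem 2.* Fix $a=(j,S)\notin\gamma^*$, put $T=\{j\}\cup S$, and take a unit vector $u$ as in Lemma 2. Let $k$ maximize $|u_k|$, and choose the sign so that $u_k>0$. Write $r^2=1-u_k^2$, $m=m(k,T)$ and $\varepsilon=\varepsilon_m$. Then $\|u-e_k\|^2\le2r^2$. By (8) and Lemma 1,
$$
1-\varepsilon\le\nu_l\le\hat N(e_l)\le1+\varepsilon\qquad\text{for all }l .
$$
We bound the two parts of the ratio in Lemma 2.

*The denominator.* Lemma 1 and (A2) give $N(u)^2\ge1+\kappa(1-\sum_lu_l^4)\ge1+\kappa r^2$. Hence $N(u)\ge1+\kappa r^2/3$. By (9),
$$
\hat N(u)\ge\hat N(e_k)+\kappa r^2/6-\varepsilon^2/\kappa .
$$
It follows that $\hat N(u)/\nu_k\ge1+\kappa r^2/8-2\varepsilon^2/\kappa$, and so
$$
2\log\frac{\hat N(u)}{\nu_k}\ge\frac{\kappa r^2}8-\frac{8\varepsilon^2}\kappa . \tag{12}
$$

*The numerator.* Let $g=u-u_k(e_k+v_k)$. Then $g\in V_{T\cup F_k}$, $g_k=0$, and $\|g\|\le r+\varepsilon$ by (10). Since $Ru=u_ke_k+Rg$, (11) gives
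$$
|(Ru)_k|\le u_k+\varepsilon(r+\varepsilon),\qquad\Big(\sum_{l\ne k}(Ru)_l^2\Big)^{1/2}\le r+3\varepsilon .
$$
Any two of the weights $\nu_l^2e^{2\lambda|F_l|}$ have ratio at most $1+C(\varepsilon+\lambda d)$. Therefore
$$
\frac{\sum_l(Ru)_l^2\nu_l^2e^{2\lambda|F_l|}}{\nu_k^2e^{2\lambda|F_k|}}\le1+C(\varepsilon+\lambda d)r^2+C\varepsilon(r+\varepsilon)\le1+\frac{\kappa r^2}{16}+\frac{C\varepsilon^2}\kappa . \tag{13}
$$
The last step uses (7) and $C\varepsilon r\le\kappa r^2/32+C'\varepsilon^2/\kappa$.

*Conclusion.* Put $m_-=|F_k\setminus T|$ and $m_+=|T\setminus F_k|$. By (7), the terms in $\varepsilon^2/\kappa$ in (12) and (13) total at most $\lambda m$. Thus
$$
\log\ell_a(1_{\gamma^*})\le2\lambda(m_--m_+)-\frac{\kappa r^2}{16}+\lambda m . \tag{14}
$$

Suppose first that $T\ne F_k$, so that $m=m_-+m_+$. The number $r$ is the distance from $e_k$ to the line through $u\in V_T$. By (A3), $r^2\ge\beta^2m_-$, and by (7), $\kappa r^2/16\ge4\lambda m_-$. The right side of (14) is then at most $-\lambda m$.

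Suppose instead that $T=F_k$. Then $j\ne k$, because $a\notin\gamma^*$. Lemma 6 bounds $r$ below by a constant depending only on $K$ and $s_0$. By (7), $\kappa r^2/16\ge2\lambda$, and the right side of (14) is at most $-\lambda$.

This proves (5), and Proposition 2 gives the statements about (2) and (3). ∎

### A.6 Proof of Theorem 3

Put $\alpha=8\Delta$ and $\tan\theta=3\beta$. Take $c_2$ small enough that $\alpha\le1/2$ and $\beta\le1/6$. We place a prior on models as follows.

Form $\lfloor p/2\rfloor$ disjoint pairs of nodes, and orient each pair by a fair coin. Let $\omega_{ij}$ be independent random signs and $Y_{ij}=\sqrt{1+\alpha\omega_{ij}}\,Z_{ij}$. A node $j$ without a parent has $X^{(i)}_j=Y_{ij}$. For an edge $j\to k$, set
$$
X_k^{(i)}=\sin\theta\,X_j^{(i)}+\cos\theta\,Y_{ik}.
$$

*The assumptions hold with prior probability at least $1-1/p$.* All $s_{ij}$ lie in $[1/\sqrt3,\sqrt3]$, which gives (A1). For an edge $j\to k$, we have $x_j\propto e_j$ and $x_k\propto be_j+e_k$, with $\sqrt3\beta\le b\le\sqrt3/2$. This gives (A4). Different pairs span orthogonal spaces, so the nonzero squared distances in (A3) are $1$, $1/(1+b^2)$ and $b^2/(1+b^2)$. Only the first can occur with $|F_k\setminus T|=2$. This gives (A3).

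By Hoeffding's inequality, with probability at least $1-p^2e^{-n/32}\ge1-1/p$, every two columns of $\omega$ show each of the patterns $(+,-)$ and $(-,+)$ at least $n/8$ times. The values of $s_{ij}-s_{ik}$ at these two patterns differ by at least $\alpha$. This gives (A2) with $\alpha/8=\Delta$.

*One pair is hard to orient.* After averaging over $\omega$, the $Y_{ij}$ are iid with density $f$, the equal mixture of $\mathrm N(0,1-\alpha)$ and $\mathrm N(0,1+\alpha)$. In the error coordinates of one orientation, the two orientations have densities $g(y)=f(y_1)f(y_2)$ and $g\circ O_\theta$, where $O_\theta$ is the rotation by $\theta$. Define
$$
\chi(y):=\frac{f'(y)}{f(y)}+y=y\,\frac{\alpha\,\mathsf E[\omega\mid Y=y]-\alpha^2}{1-\alpha^2}.
$$
The posterior log-odds of $\omega$ are $\frac12\log\frac{1-\alpha}{1+\alpha}+\frac{\alpha y^2}{1-\alpha^2}$. Hence $|\chi(y)|\le C\alpha^2|y|(1+y^2)$. Integrating the derivative of $\sqrt g$ along the rotation gives
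$$
\big\|\sqrt g-\sqrt{g\circ O_\theta}\big\|_{L^2}\le\frac\theta2\big\|y_1\chi(y_2)-y_2\chi(y_1)\big\|_{L^2(g)}\le C\alpha^2\theta .
$$
For small $c_2$, the Hellinger affinity $\varrho$ of the two densities is therefore at least $\exp(-C\Delta^4\beta^2)$, and $\varrho^{2n}\ge p^{-1/2}$. By Le Cam's inequality [8], $\int\min(P,P')\ge\frac12(\int\sqrt{PP'})^2$. The Bayes error for one pair is thus at least $\varrho^{2n}/4\ge1/(4\sqrt p)$.

*Conclusion.* The pairs are independent under the prior. Every estimator therefore has prior success probability at most $\exp(-\lfloor p/2\rfloor/(4\sqrt p))$. Conditioning the prior on (A1)–(A4) at most doubles this bound, which leaves it below $1/2$ for $p\ge p_0$. ∎

### A.7 Proof of Proposition 3

The first step is the argument of [4]. Since $\sum_a\mu_a\ell_a(\mu)=p$ and $\mu_a\ell_a(\mu)\le1$, the iterates are feasible and have entries at most one. The function
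$$
1/\ell_a(\mu)=\min\{y^T\Omega(\mu)y:y^Tz_a=1\}
$$
is positive and concave, so $\log\ell_a$ is convex. Telescoping gives
$$
\log\ell_a(\bar\mu)\le\frac1{t_*}\log\frac{\mu_a^{(t_*)}}{\mu_a^{(0)}}\le\frac{\log|\mathcal A|}{t_*}.
$$
Apply the arithmetic–geometric mean inequality to the eigenvalues of $\Omega(\bar\mu)^{-1}\Omega(1_{\gamma^*})$. This yields
$$
2\{\Phi(\bar\mu)-\Phi(1_{\gamma^*})\}\le p\log\Big(\frac1p\sum_{a\in\gamma^*}\ell_a(\bar\mu)\Big)\le\frac\lambda{50}.
$$

Now use (6), (5) and $1-e^{-\lambda}\ge\lambda/2$. The total weight of $\bar\mu$ outside $\gamma^*$ is at most $1/25$. Also $\phi(H_{kk})\le1/50<\phi(4/5)$, so $H_{kk}>4/5$ for every $k$. Families outside $\gamma^*$ contribute at most $1/25$ to $H_{kk}$. Hence every true family has weight greater than $19/25$. ∎
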